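\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\NL}{\mathcal N}
\renewcommand{\L}{\mathbf L}
\newcommand{\udag}{u^\dagger}
\newcommand{\gobs}{g^{\mathrm{obs}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\app}{\mathrm{app}}
\DeclareMathOperator{\hub}{hub}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[The noise level of $\L^1$ data fitting]{$\L^1$ data fitting with an even convex penalty has the noise level of least squares applied to the signs of the noise}
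\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what the robustness of $\L^1$ data fitting costs on data without outliers, when no smoothing property of the forward operator is assumed. We measure the influence of the noise by the expected amount by which a Tikhonov functional can be lowered by fitting pure noise. For every even convex penalty on $\R^n$, we prove that this noise level is equivalent to that of least squares applied to the signs of the noise, up to a factor $8$ in the penalty and constants depending only on the noise distribution. The noise is i.i.d.\ with median zero, finite mean, and a bounded density which is bounded below near zero. For Gaussian noise we deduce error bounds for nonlinear operators under a variational source condition with Huber residual. For linear operators with a quadratic penalty we determine the risk up to constants, in a loss combining the reconstruction error with a truncated residual. It is given by the least squares formula, with the source element confined to a cube.
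\end{abstract}

\maketitle

\section{Introduction}

Consider an Inverse Problem $F(u)=g$ with exact solution $\udag$ in a Banach space $\X$. Suppose that $n$ measurements
\begin{equation}\label{eq:data}
\gobs=F_h(\udag)+\sigma\xi\in\R^n
\end{equation}
are available. Here $F_h:D(F)\subset\X\to\R^n$ is a discretized forward operator, $\sigma>0$, and $\xi$ has i.i.d.\ entries. When outliers cannot be ruled out, one computes
\begin{equation}\label{eq:tik}
\hat u_\alpha\in\argmin_{u\in D(F)}\left[\|F_h(u)-\gobs\|_1+\alpha\mathcal R(u)\right]
\end{equation}
with a penalty $\mathcal R:\X\to(-\infty,\infty]$ and $\alpha>0$. The benefits of \eqref{eq:tik} under impulsive noise are quantified in \cite{hw14,kwh16,hw22}.

B\"atz and Werner \cite{bw25} raised the converse question: how much is lost against least squares if the noise is in fact Gaussian? They study operators which smooth by $a>d/2$ derivatives on a $d$-dimensional domain, and obtain the rate $\sigma^{2s/(2a+2s+d)}$ for solutions of smoothness $s<a$. The exponent is the optimal one for white noise. However, their argument treats the noise as a deterministic $\L^1$ perturbation. The bound therefore does not improve with $n$, although $n$ samples correspond to white noise of level $\sigma/\sqrt n$.

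The statistical literature does capture the averaging over samples. Fast rates for Lipschitz losses are usually derived under a global or local Bernstein condition, which is verified by sup-norm bounds or norm equivalences \cite{acl19,cll20}. The work closest to ours is that of Madrid Padilla and Chatterjee \cite{mc22}. They bound the Huber error of constrained quantile regression by the Rademacher width of a Huber neighborhood of the truth. They point out that least squares is governed by a Euclidean neighborhood instead, and they compare the two separately for each constraint. Their criterion gives no information once the model can move a single data point freely, since the width then grows as fast as the Huber radius.

In this paper we compare the two data fidelity terms for all even convex penalties at once. Let $\Psi$ be such a penalty on the data space $\R^n$. It encodes the operator, the sampling scheme and the regularizer. Let $\NL_1(\Psi)$ be the expected amount by which the penalized $\L^1$ misfit can be lowered by fitting pure noise. Let $\NL_\pm(\Psi)$ be the same quantity for least squares, with the noise replaced by its signs. Our main result, Theorem \ref{thm:main}, states that
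\begin{equation}\label{eq:main}
c\,\NL_\pm(\Psi)\le\NL_1(\Psi)\qquad\text{and}\qquad\NL_1(8\Psi)\le C\,\NL_\pm(\Psi).
\end{equation}
The noise must have median zero, finite mean, and a bounded density which is bounded below on $[-1,1]$. The constants depend only on its distribution, and not on $n$, $\sigma$ or $\Psi$. There is no logarithmic factor and no entropy condition. Examples show that neither the evenness of $\Psi$ nor the finite mean can be dropped, and that the signs cannot be replaced by Gaussian variables in the lower bound.

The estimates behind \eqref{eq:main} have the following consequences.
\begin{enumerate}
\item[(a)] For Gaussian noise and nonlinear $F_h$, the stochastic term in the error bound for \eqref{eq:tik} is, up to constants, at most that for least squares. The approximation term changes, because the variational source condition has to be stated with a Huber residual (Theorem \ref{thm:bounds}).
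\item[(b)] For every bounded linear operator on a Hilbert space and a quadratic penalty, we determine the risk of \eqref{eq:tik} up to constants, for each $\udag$, $\alpha$, $\sigma$ and $n$. The loss is the squared reconstruction error plus a truncated residual. The formula is that of least squares, except that the source element must lie in $[-1,1]^n$ (Theorem \ref{thm:risk}). This restriction can be costly even for the best $\alpha$ (Example \ref{ex:price}).
\item[(c)] For Gaussian noise and total variation or Besov penalties of smoothness $s$, \eqref{eq:tik} attains the minimax rate in $n$ and $\sigma$ for periodic deconvolution from pixel averages. This holds in $\L^1$ loss, for $s+a>d/2$ and all $\sigma^2\le n$ (Theorem \ref{thm:tv}).
\end{enumerate}

The proof of the upper bound in \eqref{eq:main} starts from the dual solution of the least squares problem. By hypercontractivity, a smoothed version of it is uniformly small, apart from a part of low entropy. We condition on this part and repeat. Conditioning on a rounded vector of low entropy is borrowed from discrepancy theory \cite{spe85}, and the stopping argument is an energy increment as in \cite{tao06}. The cost of conditioning is controlled by an infimum convolution inequality in the manner of \cite{mau91}.

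Section 2 defines the noise levels and collects some tools. Section 3 contains the central uniform estimate. In Section 4 we prove \eqref{eq:main} and the resulting error bounds. Section 5 treats quadratic and total variation penalties, and Section 6 concludes.

\section{Noise levels for generalized Tikhonov regularization}

The norms $\|\cdot\|_p$ on $\R^n$ are not normalized. Minimizers of \eqref{eq:tik} are assumed to exist and to be chosen measurably.

\subsection{Noise model}

\begin{definition}[Regular noise]
The vector $\xi$ is called \textbf{regular} if its entries are i.i.d.\ with median $0$, finite mean, and a density $f$ such that $f\le c_+$ on $\R$ and $f\ge c_->0$ on $[-1,1]$.
\end{definition}

Standard Gaussian noise is regular. For regular noise, $\eps:=\sign\xi$ is uniformly distributed on $\{-1,1\}^n$, and the letter $\eps$ always denotes a vector with this distribution.

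The \textbf{Huber function} is $\hub(t)=t^2/2$ for $|t|\le1$ and $\hub(t)=|t|-1/2$ otherwise. We set $H(v)=\sum_i\hub(v_i)$ and $H_\sigma(v)=\sigma H(v/\sigma)$. Then $\min(t^2,1)\le2\hub(t)$, and by convex conjugation
\begin{equation}\label{eq:young}
|xt|\le\kappa\hub(t)+\frac{x^2}{2\kappa}\qquad\text{whenever }|x|\le\kappa.
\end{equation}
The increments of the absolute loss are denoted by $\rho(x,t):=|x-t|-|x|$. For $x\ne0$ we have
\[
\rho(x,t)=-t\sign x+2(|t|-|x|)_+1_{\{xt>0\}}.
\]
For regular noise, the function $t\mapsto\E\rho(\xi_1,t)$ vanishes to first order at $0$ and has second derivative $2f$. Moreover, the density of $\xi_1$ given $\eps_1$ is at most $2c_+$. Hence
\begin{equation}\label{eq:rho}
\E\rho(\xi_1,t)\ge2c_-\hub(t),\qquad\E[\rho(\xi_1,t)\mid\eps_1]\le-\eps_1t+2c_+t^2.
\end{equation}

\subsection{Noise levels}

Let $\Gamma_n$ be the set of even, convex, lower semicontinuous functions $\Psi:\R^n\to[0,\infty]$ with $\Psi(0)=0$.

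\begin{definition}[Noise levels]
For $\Psi\in\Gamma_n$ we set
\begin{align*}
\NL_1(\Psi)&:=\E\sup_{v\in\R^n}\left[\|\sigma\xi\|_1-\|\sigma\xi-v\|_1-\Psi(v)\right],\\
\NL_\pm(\Psi)&:=\E\sup_{v\in\R^n}\left[\frac{\|\sigma\eps\|_2^2-\|\sigma\eps-v\|_2^2}{2\sigma}-\Psi(v)\right]\\
&\phantom{:}=\E\sup_{v\in\R^n}\left[\langle\eps,v\rangle-\frac{\|v\|_2^2}{2\sigma}-\Psi(v)\right].
\end{align*}
We define $\NL_2(\Psi)$ like $\NL_\pm(\Psi)$, with a standard Gaussian vector in place of $\eps$.
\end{definition}

To interpret this, let $F_h=T$ be linear and $\mathcal R\ge0$ even and convex with $\mathcal R(0)=0$. Let $\Psi$ be the closure of $v\mapsto\inf\{\alpha\mathcal R(u):Tu=v\}$. Then $\NL_1(\Psi)$ is the expected gap between the Tikhonov functional at $\udag=0$ and its infimum. The quantity $\NL_\pm$ is an offset Rademacher complexity in the sense of \cite{lrs15}.

Each noise level equals $\sigma$ times the corresponding one for $\sigma=1$ and the penalty $\Psi(\sigma\,\cdot)/\sigma$. It therefore suffices to compare them for $\sigma=1$.

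\subsection{Tools}

We use the following three facts.

\textbf{Hypercontractivity} \cite[Ch.~9]{od14}. For a function $\phi$ on $\{-1,1\}^n$ let $\mathcal T\phi(x)=\E\phi(x_1\zeta_1,\dots,x_n\zeta_n)$, where the $\zeta_i$ are independent signs with mean $1/2$. For real-valued $\phi$,
\begin{equation}\label{eq:hyper}
\E[\mathcal T\phi(\eps)^4]\le(\E[\phi(\eps)^2])^2.
\end{equation}

\textbf{Contraction} \cite[Thm.~7]{mz03}. If $\mathcal S\subset\R^n$ is finite, $g:\mathcal S\to\R$, $I\subset\{1,\dots,n\}$, and the $\psi_i:\R\to\R$ are $2$-Lipschitz, then
\begin{equation}\label{eq:contr}
\E\max_{v\in\mathcal S}\Big[\sum_{i\in I}\eps_i\psi_i(v_i)-g(v)\Big]\le\E\max_{v\in\mathcal S}\left[2\langle\eps_I,v\rangle-g(v)\right].
\end{equation}
Here $\eps_I$ is $\eps$ with the entries outside $I$ set to zero.

\textbf{Entropy inequality.} Let $W$ take finitely many values $w$ with probabilities $p_w>0$, and let $\Ent(W)=-\sum_wp_w\log p_w$. For integrable random variables $Y_w$, with any dependence on $W$,
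\begin{equation}\label{eq:ent}
\E e^{Y_w}\le1\ \text{ for all }w\qquad\Longrightarrow\qquad\E Y_W\le\Ent(W).
\end{equation}
Indeed, $\E\exp(Y_W+\log p_W)\le\sum_wp_w\E e^{Y_w}\le1$, and Jensen's inequality applies.

\section{Bounding the effective noise level}

Throughout this section $\sigma=1$, $\Psi\in\Gamma_n$ is fixed, and $B:=\NL_\pm(\Psi)$.

Let $V$ be a random vector in $\R^n$ with finite support $\mathcal S$, and let $I\subset\{1,\dots,n\}$. Following an idea of Fernique \cite{fer76}, we consider
\[
\gamma_I(V):=\max\E\langle\eps_I,V\rangle,
\]
where the maximum is over all couplings of $V$ and $\eps$. By linear programming duality, there is a function $g:\mathcal S\to\R$ with
\begin{equation}\label{eq:dual}
2\gamma_I(V)=\E g(V)+\E\max_{v\in\mathcal S}\left[2\langle\eps_I,v\rangle-g(v)\right].
\end{equation}

\subsection{A decomposition of random signs}

The first lemma shows that $\gamma_I(V)$ can only be large if a variable of small entropy predicts a substantial part of $V$.

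\begin{lemma}\label{lem:step}
Let $V$ have finite support, $\E\Psi(V)<\infty$, $I\subset\{1,\dots,n\}$ and $0<\eta\le1$. Then there is a finitely valued random variable $K$, jointly distributed with $V$, such that $\Ent(K)\le6B\eta^{-2}$ and
\[
\gamma_I(V)\le4\E\Psi(V)+4\eta\E H(V)+14B\eta^{-2}+\E\sum_{i\in I}\hub\left(\E[V_i\mid K]-\E V_i\right).
\]
\end{lemma}

\begin{proof}
Couple $\eps$ and $V$ optimally. Let $\Xi(x)=\max_v[\langle x,v\rangle-\frac12\|v\|_2^2-\Psi(v)]$. This function is convex and $\eps_I=\E[\eps\mid\eps_I]$, so $\E\Xi(\eps_I)\le B$. Let $p=p(\eps)$ be the maximizer for $x=\eps_I$, and let $q=\eps_I-p$. Then $q\in\partial\Psi(p)$, which gives $\Xi(\eps_I)=\frac12\|p\|_2^2+\Psi^*(q)$ with the convex conjugate $\Psi^*\ge0$. Consequently
\[
\E\Psi^*(q)\le B,\qquad\sum_id_i\le2B\quad\text{for }d_i:=\E p_i^2.
\]
Put $\lambda=\mathcal Tq$ and $z=\mathcal Tp$. Applying $\mathcal T$ to $\eps_I=q+p$ gives $\frac12\eps_I=\lambda+z$. By Jensen's inequality and \eqref{eq:hyper},
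\[
\E\Psi^*(\lambda)\le B,\qquad\E\|z\|_2^2\le2B,\qquad\E z_i^4\le d_i^2.
\]
Let $K_i$ be $z_i/\eta$ rounded toward zero to an integer, and let $e=z-\eta K$. Then $|e_i|\le\min(\eta,|z_i|)$.

We first bound the entropy of $K$. Let $\mu=\E|K_i|$ and suppose $\mu>0$. Gibbs' inequality, applied with the distribution on $\mathbb Z$ proportional to $(\mu/(1+\mu))^{|k|}$, gives
\[
\Ent(K_i)\le\log(1+2\mu)+\mu\log(1+1/\mu)\le3\sqrt\mu,
\]
where we used $\log(1+x)\le\sqrt x$. The final bound also holds for $\mu=0$. As $K_i$ is an integer, $\mu\le\E K_i^4\le\eta^{-4}d_i^2$. Summation yields $\Ent(K)\le3\eta^{-2}\sum_id_i\le6B\eta^{-2}$.

Now let $V'=\E[V\mid K]$. Since $\E\langle K,V-V'\rangle=0$, we have
\[
\tfrac12\E\langle\eps_I,V-V'\rangle=\E\langle\lambda,V-V'\rangle+\E\langle e,V-V'\rangle.
\]
The Fenchel--Young inequality, the evenness of $\Psi$ and Jensen's inequality give
\[
\E\langle\lambda,V-V'\rangle\le2\E\Psi^*(\lambda)+\E\Psi(V)+\E\Psi(-V')\le2B+2\E\Psi(V).
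\]
By \eqref{eq:young} with $\kappa=\eta$ and $\E H(V')\le\E H(V)$,
\[
\E\langle e,V-V'\rangle\le2\eta\E H(V)+2B\eta^{-1}.
\]
It remains to bound $\E\langle\eps_I,V'\rangle$. Let $x_k=\E[\eps_I\mid K=k]$. This vector lies in $[-1,1]^n$ and vanishes outside $I$. Applying \eqref{eq:ent} to $Y_k=\langle x_k,\eps\rangle-\frac12\|x_k\|_2^2$ shows that $\frac12\E\|x_K\|_2^2\le\Ent(K)$. Hence, by \eqref{eq:young} with $\kappa=1$,
\[
\E\langle\eps_I,V'\rangle=\E\langle x_K,V'-\E V\rangle\le\Ent(K)+\E\sum_{i\in I}\hub(V_i'-\E V_i).
\]
Adding these estimates proves the lemma.
\end{proof}

\subsection{Iterated conditioning}

We write $\gamma_I(V\mid W)$ for $\gamma_I$ evaluated at the conditional distribution of $V$ given $W$.

\begin{lemma}\label{lem:iterate}
Let $V$ have finite support, $\E\Psi(V)<\infty$, $r:=\E H(V)$ and $0<\eta\le1$. Then there are a finitely valued random variable $W$, jointly distributed with $V$, and index sets $I=I(W)$ such that
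\begin{gather*}
\Ent(W)\le6B\eta^{-6},\qquad\E|I^c|\le2\eta r,\\
\E\gamma_I(V\mid W)\le4\E\Psi(V)+16\eta r+14B\eta^{-2}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $W_0$ be constant. Given $W_j$, set
\[
m^j=\E[V\mid W_j],\qquad I_j=\{i:|m^j_i|\le1/\eta\}.
\]
Apply Lemma \ref{lem:step} to each conditional distribution of $V$ given $W_j$, with the set $I_j$. This defines a variable $K_j$, and we let $W_{j+1}=(W_j,K_j)$. The chain rule gives $\Ent(W_j)\le6jB\eta^{-2}$. Furthermore,
\begin{equation}\label{eq:stepj}
\E\gamma_{I_j}(V\mid W_j)\le4\E\Psi(V)+4\eta r+14B\eta^{-2}+\Delta_j,
\end{equation}
where $\Delta_j:=\E\sum_{i\in I_j}\hub(m_i^{j+1}-m_i^j)$.

Consider the convex function $\chi(t)=\sqrt{1+t^2}-1\le\hub(t)$. For $|t|\le2/\eta$ we have $\chi''(t)\ge\eta^3/12$. Since $\hub''=1_{[-1,1]}$, it follows that
\[
\chi(m+t)-\chi(m)-\chi'(m)t\ge\frac{\eta^3}{12}\hub(t)\qquad\text{for }|m|\le1/\eta,\ t\in\R.
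\]
The sequence $(m^j)$ is a martingale. Hence $X_j:=\E\sum_i\chi(m^j_i)$ satisfies
\[
0\le X_j\le r,\qquad X_{j+1}-X_j\ge\frac{\eta^3}{12}\Delta_j.
\]
There is therefore an index $j<\lceil\eta^{-4}\rceil$ with $\Delta_j\le12\eta r$. We take $W=W_j$ and $I=I_j$. The first and third claims follow from $j\le\eta^{-4}$ and \eqref{eq:stepj}. The second follows from $\E H(m^j)\le r$ and $\hub(1/\eta)\ge1/(2\eta)$.
\end{proof}

\subsection{The cost of conditioning}

Fix $A\ge1$. Let $y_1,\dots,y_n$ be independent, and suppose that
\begin{equation}\label{eq:y}
\begin{gathered}
\text{each $y_i$ is normal with variance $1$ and any mean,}\\
\text{or takes its values in an interval of length $A$.}
\end{gathered}
\end{equation}
In analogy with \cite{hw22,bw25}, we call
\[
\err(v):=\sum_{i=1}^n\left(\E\rho(y_i,v_i)-\rho(y_i,v_i)\right),\qquad v\in\R^n,
\]
the \textbf{effective noise level functional}. Below, $C_A$ denotes constants depending only on $A$.

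\begin{lemma}\label{lem:exp}
For $0<\delta\le1$ there is $\theta=\theta(\delta,A)>0$ such that, for all finite $\mathcal S\subset\R^n$, all $g:\mathcal S\to\R$ and all $I\subset\{1,\dots,n\}$,
\begin{multline*}
\frac1\theta\log\E\exp\Big(\theta\max_{v\in\mathcal S}[\err(v)-\delta H(v)-g(v)]\Big)\\
\le\E\max_{v\in\mathcal S}\left[2\langle\eps_I,v\rangle-g(v)\right]+4A|I^c|.
\end{multline*}
\end{lemma}

\begin{proof}
\emph{Step 1.} We claim that, for a $2$-Lipschitz function $\phi\ge0$ and $0<\theta\le1$,
\begin{equation}\label{eq:mgf}
\log\E e^{\theta\phi(y_i)}\le\theta\E\phi(y_i)+C_A\theta^2\E\min(\phi(y_i)^2,1).
\end{equation}
Let $q=\Prob[\phi(y_i)>1]$. If $q\ge1/2$, this follows from Gaussian concentration or from Hoeffding's lemma \cite{blm13}. Let $q<1/2$. In the bounded case $\phi(y_i)\le1+2A$. In the normal case, the Gaussian isoperimetric inequality \cite{blm13} gives $\Prob[\phi(y_i)>1+2t]\le qe^{-t^2/2}$ for $t\ge0$. In both cases
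\[
\E[\phi(y_i)^2e^{\phi(y_i)}]\le C_A\E\min(\phi(y_i)^2,1).
\]
Now \eqref{eq:mgf} follows from $e^x\le1+x+\frac12x^2e^x$ for $x\ge0$.

\emph{Step 2.} Fix $i$ and let $\psi(x,t)=\E\rho(y_i,t)-\rho(x,t)$. Then
\begin{equation}\label{eq:osc}
|\psi(x,t)-\psi(x',t)|\le2\min(|t|,|x-x'|).
\end{equation}
For finitely many pairs $(t_k,a_k)$ of real numbers, put
\[
G(x)=\max_k[\psi(x,t_k)+a_k],\qquad G_\delta(x)=\max_k[\psi(x,t_k)+a_k-\delta\hub(t_k)].
\]
The function $G$ is bounded. Let $G_*=\inf G$ and $\phi=(G_\delta-G_*)_+$, which is $2$-Lipschitz. Suppose that $k$ attains $G_\delta(x)$. By \eqref{eq:osc}, $G(x')\ge G_\delta(x)-2|t_k|$ for all $x'$, so $\phi(x)\le2|t_k|$. We also have $G(x)\ge G_\delta(x)+\delta\hub(t_k)$. Therefore
\[
G-G_*\ge\phi+\delta\hub(\phi/2)\ge\phi+\frac\delta8\min(\phi^2,1),
\]
which is trivial at points where $\phi=0$. Since $G_\delta\le G_*+\phi$, we obtain from \eqref{eq:mgf} with $\theta=\min(1,\delta/(8C_A))$ that
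\begin{equation}\label{eq:onedim}
\frac1\theta\log\E e^{\theta G_\delta(y_i)}\le\E G(y_i).
\end{equation}

\emph{Step 3.} Let $\E_j$ denote integration over $y_j$, and let $\Lambda_jY=\theta^{-1}\log\E_je^{\theta Y}$. Put
\[
G^j=\max_{v\in\mathcal S}\Big[\err(v)-\delta\sum_{i>j}\hub(v_i)-g(v)\Big].
\]
By \eqref{eq:onedim}, $\Lambda_jG^{j-1}\le\E_jG^j$. The operator $\Lambda_n\cdots\Lambda_{j+1}$ is monotone and convex, so Jensen's inequality gives
\[
\Lambda_n\cdots\Lambda_jG^{j-1}\le\Lambda_n\cdots\Lambda_{j+1}\E_jG^j\le\E_j\Lambda_n\cdots\Lambda_{j+1}G^j.
\]
By induction, the left-hand side in the lemma is at most $\E\max_{\mathcal S}[\err(v)-g(v)]$.

\emph{Step 4.} Let $y'$ be an independent copy of $y$, and let $\psi_i=\rho(y_i',\cdot)-\rho(y_i,\cdot)$. These functions are $2$-Lipschitz and bounded by $2|y_i-y_i'|$, and $\E|y_i-y_i'|\le2A$. By Jensen's inequality and symmetry, with $\eps$ independent of $(y,y')$,
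\[
\E\max_{v\in\mathcal S}[\err(v)-g(v)]\le\E\max_{v\in\mathcal S}\Big[\sum_{i\in I}\eps_i\psi_i(v_i)-g(v)\Big]+4A|I^c|.
\]
An application of \eqref{eq:contr}, conditionally on $(y,y')$, completes the proof.
\end{proof}

\subsection{A uniform bound}

\begin{theorem}\label{thm:uniform}
Suppose \eqref{eq:y}, and let $0<\delta\le1$. There is a constant $C$ depending only on $\delta$ and $A$ such that, for all $n$ and all $\Psi\in\Gamma_n$,
\[
\E\sup_{v\in\R^n}\left[\err(v)-\delta H(v)-8\Psi(v)\right]\le C\,\NL_\pm(\Psi).
\]
\end{theorem}

\begin{proof}
The functions $\err$ and $H$ are continuous, and the graph of $\Psi$ over $\{\Psi<\infty\}$ is separable. By monotone convergence, it suffices to consider the maximum over a finite subset of $\{\Psi<\infty\}$ containing $0$. Let $V=V(y)$ be a maximizer and $r=\E H(V)$.

Take $W$ and $I(W)$ from Lemma \ref{lem:iterate} with $\eta=\delta/(80A)$. We realize $W$ on an extension of the probability space by sampling from its conditional distribution given $V$. For each value $w$, let $\mathcal S_w$ be the support of $V$ given $W=w$. Let $g_w$ be the function from \eqref{eq:dual} for this conditional distribution and the set $I(w)$. Put
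\begin{align*}
c_w&=\E\max_{v\in\mathcal S_w}[2\langle\eps_{I(w)},v\rangle-g_w(v)]+4A|I(w)^c|,\\
Y_w&=\max_{v\in\mathcal S_w}\left[\err(v)-\tfrac\delta2H(v)-g_w(v)\right]-c_w.
\end{align*}
Lemma \ref{lem:exp} gives $\E e^{\theta Y_w}\le1$ with $\theta=\theta(\delta/2,A)$. Hence $\E Y_W\le\Ent(W)/\theta$ by \eqref{eq:ent}. Moreover,
\[
\err(V)\le\tfrac\delta2H(V)+g_W(V)+c_W+Y_W.
\]
We take expectations and use \eqref{eq:dual} and Lemma \ref{lem:iterate}:
\begin{align*}
\E\err(V)&\le\tfrac\delta2r+2\E\gamma_I(V\mid W)+4A\E|I^c|+\Ent(W)/\theta\\
&\le\left(\tfrac\delta2+32\eta+8A\eta\right)r+8\E\Psi(V)+\left(28\eta^{-2}+6\eta^{-6}\theta^{-1}\right)B.
\end{align*}
The coefficient of $r$ is at most $\delta$, as required.
\end{proof}

\section{Comparison of noise levels and resulting error bounds}

From now on, $c$ and $C$ denote positive constants which may change from line to line. Unless stated otherwise, they depend only on the distribution of $\xi_1$.

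\subsection{Regular noise}

Theorem \ref{thm:uniform} does not cover heavy tails. For minimizers of convex problems we handle them by varying one observation at a time. The piecewise linear dependence on the data used here is familiar from quantile regression, see e.g.\ \cite{llz07}.

\begin{lemma}\label{lem:convex}
Let $\sigma=1$, let $\xi$ be regular, and let $R:\R^n\to(-\infty,\infty]$ be proper, lower semicontinuous and strongly convex. Let $\hat v$ minimize $\|\xi-v\|_1+R(v)$.
\begin{enumerate}
\item[(a)] For each $i$ there is a random variable $M_i$, independent of $\xi_i$, with
\[
|\hat v_i|\le M_i,\qquad\E\min(M_i^2,1)\le\frac8{c_-}\E\min(\hat v_i^2,1).
\]
\item[(b)] For every $\Psi\in\Gamma_n$,
\[
c_-\E H(\hat v)\le\E\sum_i\rho(\xi_i,\hat v_i)+8\E\Psi(\hat v)+C\,\NL_\pm(\Psi).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $\hat v$ is bounded, because $\hat v\in\nabla R^*([-1,1]^n)$.

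(a) Fix all $\xi_j$ with $j\ne i$. Let $g(t)$ be the minimum of $\sum_{j\ne i}|\xi_j-v_j|+R(v)$ subject to $v_i=t$. Then $g$ is strongly convex, and $\hat v_i$ minimizes $|\xi_i-t|+g(t)$. Let $L\le U$ be the minimizers of $g(t)+t$ and $g(t)-t$. The function $g(t)-t$ is nonincreasing on $(-\infty,U]$, and $g(t)+t$ is nondecreasing on $[L,\infty)$. It follows that
\[
\hat v_i=\max(L,\min(\xi_i,U)).
\]
Put $M_i=\max(U,-L)$, so that $|\hat v_i|\le M_i$. If $M_i=U$, then $\hat v_i\ge\frac12\min(M_i,1)$ on the event $\{\xi_i\ge1/2\}$, which has probability at least $c_-/2$. The case $M_i=-L$ is symmetric. This proves (a).

(b) Let $A\ge1$, and let $y_i$ be $\xi_i$ clipped to $[-A,A]$. Then
\[
0\le\rho(y_i,t)-\rho(\xi_i,t)\le2(|\xi_i|-A)_+1_{\{|t|>A\}}.
\]
By (a),
\begin{align*}
\E\sum_i\left(\rho(y_i,\hat v_i)-\rho(\xi_i,\hat v_i)\right)&\le2\E(|\xi_1|-A)_+\sum_i\Prob[M_i>A]\\
&\le\frac{32}{c_-}\E(|\xi_1|-A)_+\,\E H(\hat v).
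\end{align*}
As $\xi_1$ has a finite mean, we can fix $A$ such that this is at most $\frac{c_-}2\E H(\hat v)$. By \eqref{eq:rho}, $\E\rho(y_i,t)\ge2c_-\hub(t)$. Theorem \ref{thm:uniform} for $y$, with $\delta=c_-/2$ and interval length $2A$, therefore gives
\[
2c_-\E H(\hat v)-\E\sum_i\rho(y_i,\hat v_i)\le\frac{c_-}2\E H(\hat v)+8\E\Psi(\hat v)+C\,\NL_\pm(\Psi).
\]
The two estimates together prove (b).
\end{proof}

\begin{theorem}\label{thm:main}
Let $\xi$ be regular. There are constants $c,C>0$, depending only on the distribution of $\xi_1$, such that for all $n$, all $\sigma>0$ and all $\Psi\in\Gamma_n$,
\[
c\,\NL_\pm(\Psi)\le\NL_1(\Psi)\qquad\text{and}\qquad\NL_1(8\Psi)\le C\,\NL_\pm(\Psi).
\]
\end{theorem}

\begin{proof}
We may assume $\sigma=1$. Let $p(\eps)$ be the maximizer in the definition of $\NL_\pm(\Psi)$, and let $\kappa=\min(1,1/(4c_+))$. We insert $v=\kappa p(\eps)$ into the definition of $\NL_1(\Psi)$ and condition on $\eps$. By \eqref{eq:rho} and $\Psi(\kappa p)\le\kappa\Psi(p)$,
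\[
\NL_1(\Psi)\ge\E\left[\kappa\langle\eps,p\rangle-2c_+\kappa^2\|p\|_2^2-\kappa\Psi(p)\right]\ge\kappa\,\NL_\pm(\Psi).
\]
For the upper bound, apply Lemma \ref{lem:convex}(b) with $R=8\Psi+t\|\cdot\|_2^2$ and $t>0$. Here $8\Psi(\hat v)\le\|\hat v\|_1$ is bounded, and we obtain
\[
\E\max_v\left[\|\xi\|_1-\|\xi-v\|_1-8\Psi(v)-t\|v\|_2^2\right]\le C\,\NL_\pm(\Psi).
\]
The claim follows by monotone convergence as $t\searrow0$.
\end{proof}

\begin{corollary}\label{cor:gauss}
For all $\Psi\in\Gamma_n$ we have $\NL_\pm(\sqrt{\pi/2}\,\Psi)\le\frac\pi2\NL_2(\Psi)$. In particular, for standard Gaussian noise, $\NL_1(11\Psi)\le C\,\NL_2(\Psi)$ with a universal constant $C$.
\end{corollary}

\begin{proof}
Let $\sigma=1$ and $\kappa=\sqrt{2/\pi}$. For standard Gaussian $\xi$ we have $\E[\xi\mid\eps]=\kappa\eps$. Jensen's inequality and the substitution $v\mapsto\kappa v$ give $\NL_2(\Psi)\ge\kappa^2\NL_\pm(\Psi/\kappa)$. The second claim follows from Theorem \ref{thm:main} and $8/\kappa\le11$.
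\end{proof}

\begin{remark}\label{rem:sharp}
Let $\sigma=1$.
\begin{enumerate}
\item[(a)] Evenness cannot be dropped. Let $\xi$ be standard Gaussian, and let $\Psi$ be the indicator function of the cone $\{(t,w)\in\R\times\R^m:\|w\|_\infty\le4t/m\}$. All positive multiples of $\Psi$ coincide. On the cone, $\langle\eps,v\rangle\le5\|v\|_2$, so $\NL_\pm(\Psi)\le25/2$. Now choose $t=m/16$, and let $w$ be $\frac14$ times the signs of the last $m$ noise entries. By \eqref{eq:rho}, $\NL_1(\Psi)\ge-\frac m{16}+m(\frac14-\frac1{16})=\frac m8$.
\item[(b)] For $\Psi=\tau\|\cdot\|_1$ we have $\NL_1(\Psi)=n(1-\tau)_+\E|\xi_1|$ and $\NL_\pm(\Psi)=\frac n2(1-\tau)_+^2$. The case $\tau=0$ shows that the finite mean is necessary. Letting $\tau\nearrow1$ shows that the factor $8$ cannot be replaced by $1$.
\item[(c)] For the same penalty with $\tau\ge1$, we have $\NL_1(\Psi)=0$, whereas $\NL_2(\Psi)>0$ for every $\tau$. Hence Corollary \ref{cor:gauss} has no converse.
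\end{enumerate}
\end{remark}

\subsection{Error bounds for nonlinear operators}

For Gaussian noise, Theorem \ref{thm:uniform} is uniform in $v$, so the Tikhonov functional need not be convex. We also admit errors in the operator and impulsive noise, and consider
\begin{equation}\label{eq:data2}
\gobs=F_h(\udag)+b+\sigma\xi+o.
\end{equation}
Here $\xi$ is standard Gaussian and $b\in\R^n$ is deterministic. The vector $o$ has at most $k$ nonzero entries and may depend on $\xi$. We write $\|v\|_{(k)}$ for the sum of the $k$ largest values $|v_i|$. As in \cite{hw14,hw22}, let $\varphi_\app(\alpha)=\sup_{\tau\ge0}[\varphi(\tau)-\tau/\alpha]$.

\begin{theorem}\label{thm:bounds}
Suppose \eqref{eq:data2} and $\mathcal R(\udag)<\infty$, and write $v(u)=F_h(u)-F_h(\udag)$. Let $\ell\ge0$ be a loss, $\varphi:[0,\infty)\to[0,\infty)$ and $\Psi\in\Gamma_n$. Suppose that for all $u\in D(F)$
\begin{enumerate}
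\item[(A1)] $\ell(u,\udag)\le\mathcal R(u)-\mathcal R(\udag)+\varphi(H_\sigma(v(u)))$,
\item[(A2)] $\Psi(v(u))\le\ell(u,\udag)$.
\end{enumerate}
Then every minimizer of \eqref{eq:tik} satisfies, with a universal constant $C$,
\begin{multline*}
\E\left[\frac\alpha2\ell(\hat u_\alpha,\udag)+\frac1{20}H_\sigma(v(\hat u_\alpha))\right]\\
\le C\,\NL_\pm\left(\frac\alpha{32}\Psi\right)+\alpha\varphi_\app(20\alpha)+\frac32H_\sigma(b)+O_k,
\end{multline*}
where $O_k=\sup_v[2\|v\|_{(k)}-\frac1{20}H_\sigma(v)-\frac\alpha4\Psi(v)]\in[0,\infty]$. In particular $O_0=0$.
\end{theorem}

\begin{proof}
After dividing $F_h$, the data and $\alpha$ by $\sigma$, we may assume $\sigma=1$. Let $y=b+\xi$ and $v=v(\hat u_\alpha)$. On the support of $o$ we use $\rho(y_i+o_i,v_i)\ge\rho(y_i,v_i)-2|v_i|$. Comparing $\hat u_\alpha$ with $\udag$ in \eqref{eq:tik} and using (A1) gives
\[
\alpha\ell(\hat u_\alpha,\udag)+\sum_i\rho(y_i,v_i)\le\alpha\varphi(H(v))+2\|v\|_{(k)}.
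\]
The function $\bar\rho(t)=\E\rho(\xi_1,t)$ is even and satisfies $0.48\hub\le\bar\rho\le\hub$. Moreover, $\hub(t)\le2\hub(t-b_i)+2\hub(b_i)$. Hence
\[
\E\rho(y_i,t)=\bar\rho(t-b_i)-\bar\rho(b_i)\ge\tfrac15\hub(t)-\tfrac32\hub(b_i),
\]
and we obtain
\[
\alpha\ell(\hat u_\alpha,\udag)+\tfrac15H(v)\le\err(v)+\alpha\varphi(H(v))+2\|v\|_{(k)}+\tfrac32H(b).
\]
By Theorem \ref{thm:uniform} there is a random variable $Y$ with $\E Y\le C\,\NL_\pm(\alpha\Psi/32)$ and
\[
\err(v)\le Y+\tfrac1{20}H(v)+\tfrac\alpha4\Psi(v).
\]
By definition,
\begin{align*}
\alpha\varphi(H(v))&\le\alpha\varphi_\app(20\alpha)+\tfrac1{20}H(v),\\
2\|v\|_{(k)}&\le O_k+\tfrac1{20}H(v)+\tfrac\alpha4\Psi(v).
\end{align*}
We insert these three bounds, use (A2), and take expectations.
\end{proof}

\begin{remark}
\begin{enumerate}
\item[(a)] Let $b=o=0$, and replace the data fidelity in \eqref{eq:tik} and $H_\sigma$ in (A1) by $\|\cdot\|_2^2/(2\sigma)$. The same comparison with $\udag$ then bounds $\frac\alpha2\E\ell$ by $2\NL_2(\alpha\Psi/2)+\alpha\varphi_\app(2\alpha)$. By Corollary \ref{cor:gauss}, the stochastic term in Theorem \ref{thm:bounds} is no larger, up to constant factors in the bound and in $\alpha$. The two forms of (A1) differ only through residuals with entries larger than $\sigma$.
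\item[(b)] Assumption (A2) takes the place of the Lipschitz condition into $\mathbf W^{k,p}$ in \cite{bw25}. It is no restriction, since one can take the largest $\Psi\in\Gamma_n$ for which it holds. No embedding into $\L^\infty$ is required.
\end{enumerate}
\end{remark}

\section{Application to quadratic and total variation penalties}

\subsection{The risk for quadratic penalties}

Let $\X$ be a Hilbert space, $F_h=T:\X\to\R^n$ bounded and linear, and $\mathcal R=\frac12\|\cdot\|_\X^2$. For $t>0$ and a closed convex set $\mathcal M\subset\R^n$, define
\begin{align*}
\df(t)&=\operatorname{tr}\left[TT^*(TT^*+t)^{-1}\right],\\
\mathcal A(\mathcal M)&=\min_{\mu\in\mathcal M}\left[\frac1\alpha\|\alpha\udag-T^*\mu\|_\X^2+\sigma\|\mu\|_2^2\right].
\end{align*}
The least squares solution is $\tilde u_\alpha=(T^*T+\alpha\sigma)^{-1}T^*\gobs$. For centered noise of variance $1$, the bias-variance decomposition gives
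\begin{equation}\label{eq:ls}
\E\left[\alpha\|\tilde u_\alpha-\udag\|_\X^2+\frac1\sigma\|T(\tilde u_\alpha-\udag)\|_2^2\right]=\sigma\df(\alpha\sigma)+\mathcal A(\R^n).
\end{equation}
For $\L^1$ data fitting we truncate the residual and use the loss
\[
\mathcal L(u)=\alpha\|u-\udag\|_\X^2+\frac1\sigma\sum_{i=1}^n\min\left((Tu-T\udag)_i^2,\sigma^2\right).
\]

\begin{theorem}\label{thm:risk}
Suppose \eqref{eq:data} with regular noise. For all $n$, $T$, $\udag$, $\alpha$ and $\sigma$, the minimizer of \eqref{eq:tik} satisfies
\[
c\,\E\mathcal L(\hat u_\alpha)\le\sigma\df(\alpha\sigma)+\mathcal A([-1,1]^n)\le C\,\E\mathcal L(\hat u_\alpha).
\]
The constants depend only on the distribution of $\xi_1$.
\end{theorem}

\begin{proof}
After dividing $T$, the data and $\alpha$ by $\sigma$, we may assume $\sigma=1$. Let $\mathcal A=\mathcal A([-1,1]^n)$, $w=\hat u_\alpha-\udag$ and $v=Tw$. Then $w$ maximizes
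\[
\Phi(w')=-\sum_i\rho(\xi_i,(Tw')_i)-\alpha\langle\udag,w'\rangle-\frac\alpha2\|w'\|_\X^2,
\]
and $\Phi(w)\ge\Phi(0)=0$.

\emph{Upper bound for the risk.} Let $\mu$ attain $\mathcal A$, and put $e=\alpha\udag-T^*\mu$. Then
\[
\alpha\langle\udag,w\rangle\ge\langle\mu,v\rangle-\frac\alpha8\|w\|_\X^2-\frac2\alpha\|e\|_\X^2.
\]
Let $I=\{i:|\mu_i|\le c_-/2\}$, so that $|I^c|\le C\|\mu\|_2^2$. For $i\notin I$ we use $\rho(\xi_i,v_i)+\mu_iv_i\ge-2|\xi_i|$, which holds because $|\mu_i|\le1$. For $i\in I$, \eqref{eq:young} gives $\mu_iv_i\ge-\frac{c_-}2\hub(v_i)-\mu_i^2/c_-$.

Let $T_I$ consist of the components of $T$ in $I$. Given $(\xi_i)_{i\notin I}$, the vector $T_Iw$ minimizes $\sum_{i\in I}|\xi_i-z_i|+R(z)$ for a strongly convex function $R$. We apply Lemma \ref{lem:convex}(b) conditionally, with $\Psi(z)=\min\{\frac\alpha{64}\|w'\|_\X^2:T_Iw'=z\}$. Since $T_I^*T_I\le T^*T$,
\[
\NL_\pm(\Psi)=\tfrac12\operatorname{tr}\left[T_IT_I^*(T_IT_I^*+\alpha/32)^{-1}\right]\le16\df(\alpha).
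\]
Hence
\[
\E\sum_{i\in I}\rho(\xi_i,v_i)\ge c_-\E\sum_{i\in I}\hub(v_i)-\frac\alpha8\E\|w\|_\X^2-C\df(\alpha).
\]
Inserting these estimates into $\E\Phi(w)\ge0$ yields
\[
\frac\alpha4\E\|w\|_\X^2+\frac{c_-}2\E\sum_{i\in I}\hub(v_i)\le C(\df(\alpha)+\mathcal A).
\]
The upper bound follows, as $\sum_i\min(v_i^2,1)\le2\sum_{i\in I}\hub(v_i)+|I^c|$.

\emph{Lower bound for the risk.} By the optimality condition, there is $\lambda\in[-1,1]^n$ with
\[
\alpha\hat u_\alpha=T^*\lambda,\qquad\lambda_i(\xi_i-v_i)=|\xi_i-v_i|.
\]
We take the solution of minimal norm, which is measurable. Lemma \ref{lem:convex}(a) applies to $v$, with $R(z)=\min\{\frac\alpha2\|\udag+w'\|_\X^2:Tw'=z\}$. If $|\xi_i|>M_i$, then $\lambda_i=\eps_i$. Since $M_i$ is independent of $\xi_i$, and $\xi_i$ has a bounded density and a finite mean,
\begin{align*}
(\E\lambda_i)^2&\le4\,\Prob[|\xi_i|\le M_i]^2\le C\,\E\min(M_i^2,1),\\
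\E[|\xi_i|-\lambda_i\xi_i]&\le2\,\E[|\xi_i|1_{\{|\xi_i|\le M_i\}}]\le C\,\E\min(M_i^2,1).
\end{align*}
By Lemma \ref{lem:convex}(a), the sum of the right-hand sides over $i$ is at most $C\,\E\mathcal L(\hat u_\alpha)$. The choice $\mu=\E\lambda$ now gives
\[
\mathcal A\le\alpha\|\E w\|_\X^2+\|\E\lambda\|_2^2\le C\,\E\mathcal L(\hat u_\alpha).
\]
Furthermore, $\langle\lambda,v\rangle=\alpha\langle\udag+w,w\rangle$ implies
\[
\E\Phi(w)=\E\Big[\frac\alpha2\|w\|_\X^2+\sum_i(|\xi_i|-\lambda_i\xi_i)\Big]\le C\,\E\mathcal L(\hat u_\alpha).
\]
Finally, let $w'=\kappa(T^*T+\alpha)^{-1}T^*\eps$ with $\kappa=\min(1,1/(4c_+))$. Then $\E w'=0$, and \eqref{eq:rho} gives $\E\Phi(w)\ge\E\Phi(w')\ge\frac\kappa2\df(\alpha)$.
\end{proof}

Thus the variance terms in \eqref{eq:ls} and Theorem \ref{thm:risk} agree for every operator. The bias terms agree under a condition which does not involve the noise realization.

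\begin{corollary}
Let $\xi$ be standard Gaussian, and let $u_\alpha=(T^*T+\alpha\sigma)^{-1}T^*T\udag$ be the least squares solution for exact data. If $\|T(u_\alpha-\udag)\|_\infty\le\sigma$, then $\E\mathcal L(\hat u_\alpha)$ equals the risk \eqref{eq:ls} up to universal constant factors.
\end{corollary}

\begin{proof}
The minimum in $\mathcal A(\R^n)$ is attained at $\mu=T(\udag-u_\alpha)/\sigma$, which lies in $[-1,1]^n$ by assumption.
\end{proof}

\begin{example}\label{ex:price}
In general, the effect of the cube cannot be removed by changing $\alpha$. Let $\sigma=1$, $\xi$ standard Gaussian, $\X=\R^{1+m}$, and
\[
T=\operatorname{diag}(1,m^{-1/2},\dots,m^{-1/2}),\qquad\udag=(m,0,\dots,0).
\]
Least squares with $\alpha=m^{-1/2}$ has mean squared error at most $2m+1$. The $i$th entry of $\hat u_\alpha$ is $\gobs_i/T_{ii}$ clipped to $[-T_{ii}/\alpha,T_{ii}/\alpha]$. If $1/\alpha\le m/2$, the first entry has error at least $m/2$. Otherwise each further entry has modulus at least $\sqrt m/2$ on the event $\{|\xi_i|\ge1/2\}$. Hence $\E\|\hat u_\alpha-\udag\|_2^2\ge m^2/8$ for every $\alpha>0$.
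\end{example}

\subsection{Optimal rates for total variation and Besov penalties}

For norm penalties, (A1) holds with a constant function $\varphi$, so the Huber residual plays no role in it. We use this for $\L^1$ data fitting with a total variation penalty, cf.\ \cite{ce05}. For related rates with other data fidelity terms in the white noise model, see \cite{dm20,wsh20}.

We work with Besov spaces on the torus $\mathbb T^d$. Let $s,a>0$ and $\beta:=s+a>d/2$. Let $\mathcal R=\|\cdot\|_\X$ for a Banach space with $B^s_{1,1}\hookrightarrow\X\hookrightarrow B^s_{1,\infty}$. For $s=1$ this includes $\X=BV(\mathbb T^d)$. Suppose that, for all $u,u'\in D(F)$,
\begin{equation}\label{eq:smoothing}
\begin{aligned}
\|F(u)-F(u')\|_{B^\beta_{1,\infty}}&\le L\|u-u'\|_\X,\\
\|u-u'\|_{B^{-a}_{1,\infty}}&\le L\|F(u)-F(u')\|_{\L^1}.
\end{aligned}
\end{equation}
The deconvolution operator $F=(1-\Delta)^{-a/2}$ is an example. Let $P$ map a function to its averages over a grid of $n=m^d$ congruent cubes, and let $F_h=PF$. In this subsection, constants may depend on $d,s,a,L$ and $\X$.

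\begin{theorem}\label{thm:tv}
In this setting, suppose \eqref{eq:data} with standard Gaussian noise, $\sigma^2\le n$ and $\|\udag\|_\X\le1$. Let
\[
\tau=\max\left\{(\sigma^2/n)^{1/(2s+2a+d)},\,n^{-1/d}\right\},\qquad\alpha=C_0\sqrt n\,\tau^{\beta-d/2},
\]
with a sufficiently large constant $C_0$. Then
\[
\E\|\hat u_\alpha-\udag\|_{\L^1}\le C\tau^s.
\]
For $F=(1-\Delta)^{-a/2}$ on $D(F)=\X$, the maximal risk of any estimator over the unit ball of $\X$ is at least $c\tau^s$.
\end{theorem}

\begin{proof}
Assumptions (A1) and (A2) hold with $\ell(u,\udag)=\|u-\udag\|_\X$, $\varphi\equiv2$ and the norm
\[
\Psi(v)=L^{-1}\inf\{\|g\|_{B^\beta_{1,\infty}}:Pg=v\}.
\]
The unit ball of $B^\beta_{1,\infty}$ has metric entropy at most $C\delta^{-d/\beta}$ at scale $\delta$ in $\L^2$ \cite[Sec.~3.3]{et96}, and $\|Pg\|_2\le\sqrt n\|g\|_{\L^2}$. Let $t=\sqrt n\,\tau^\beta$ and
\[
X=\sup\{\langle\eps,v\rangle:\Psi(v)\le1,\ \|v\|_2\le t\}.
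\]
Dudley's inequality \cite{blm13} gives $\E X\le C\sqrt n\,\tau^{\beta-d/2}$. We choose $C_0$ such that $\alpha':=\alpha/32\ge2\E X$.

By homogeneity, $\NL_\pm(\alpha'\Psi)=\frac\sigma2\E D^2$, where $D=\sup_{\|v\|_2\le1}[\langle\eps,v\rangle-\alpha'\Psi(v)]$. With probability at least $1/2$ we have $X\le\alpha'$, and then $D\le\alpha'/t\le C\tau^{-d/2}$. As $D$ is a convex $1$-Lipschitz function of $\eps$, it has Gaussian tails around its median \cite{blm13}. Hence $\E D^2\le C\tau^{-d}$. The definition of $\tau$ implies $\sigma\le\sqrt n\,\tau^{\beta+d/2}$, so $\NL_\pm(\alpha'\Psi)\le C\alpha$.

Let $w=\hat u_\alpha-\udag$ and $g=F(\hat u_\alpha)-F(\udag)$. Theorem \ref{thm:bounds} gives
\[
\E\|w\|_\X\le C,\qquad\E H_\sigma(Pg)\le C\alpha.
\]
By \eqref{eq:young} with $\kappa=(n\tau^d)^{-1/2}\le1$,
\[
\frac1n\E\|Pg\|_1\le\frac{C\alpha}{n\kappa}+\frac{\sigma\kappa}2\le C\tau^\beta.
\]
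By Jackson's inequality, there is a trigonometric polynomial $g_0$ of degree at most $c_0m$ with $\|g-g_0\|_{\L^1}\le Cm^{-\beta}\|g\|_{B^\beta_{1,\infty}}$. For small $c_0$, the inequalities of Poincar\'e and Bernstein show that $g_0$ differs from its cellwise averages by at most $\frac12\|g_0\|_{\L^1}$ in $\L^1$. Therefore
\[
\|g\|_{\L^1}\le\frac2n\|Pg\|_1+Cn^{-\beta/d}\|g\|_{B^\beta_{1,\infty}},
\]
and \eqref{eq:smoothing} yields $\E\|g\|_{\L^1}\le C\tau^\beta$. Splitting $w$ at frequency $1/\tau$ gives
\[
\|w\|_{\L^1}\le C\left(\tau^{-a}\|w\|_{B^{-a}_{1,\infty}}+\tau^s\|w\|_{B^s_{1,\infty}}\right).
\]
The upper bound now follows from \eqref{eq:smoothing}.

The lower bound is standard. By counting dimensions, there is a trigonometric polynomial $u$ of degree at most $m$ in each variable with $PFu=0$ and $\|u\|_\X=1$. Bernstein's inequality gives $\|u\|_{\L^1}\ge cn^{-s/d}$, and the data cannot distinguish $u$ from $-u$.

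Next, take $2^{jd}$ orthonormal periodized Meyer wavelets $\psi_{j,l}$ at a level with $2^{-j}\sim(\sigma^2/n)^{1/(2\beta+d)}$. The functions $c\,2^{-j(s+d/2)}\sum_l\pm\psi_{j,l}$ lie in the unit ball of $\X$. Changing one sign changes the exact data by at most $C\sigma$ in $\|\cdot\|_2$. Since $\|u\|_{\L^1}\ge c\,2^{-jd/2}\sum_l|\langle u,\psi_{j,l}\rangle|$ for every $u$, Assouad's lemma \cite[Thm.~2.12]{tsy09} gives the lower bound $c\,2^{-js}$.
\end{proof}

For total variation in dimension two, the theorem allows every $a>0$. This includes operators whose images of $BV$ contain unbounded functions.

\section{Conclusion}

We have shown that, for regular noise and even convex penalties, the noise level of $\L^1$ data fitting is equivalent to that of least squares on the signs of the noise. Under Gaussian noise it is therefore never worse than that of least squares, up to constants. For linear operators with quadratic penalties, the only difference between the two risk formulas lies in the bias, where the source element is confined to a cube.

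Some limitations remain. Residuals are controlled in Huber or truncated loss, and we make no claim about their squared norm. The constants produced by the proof are large, and we do not know whether the factor $8$ can be replaced by every number greater than $1$. Finally, Theorem \ref{thm:bounds} assumes Gaussian noise. It would be interesting to know whether it holds for all regular noise, as Theorems \ref{thm:main} and \ref{thm:risk} do.

\begin{thebibliography}{KWH16}

\bibitem[ACL19]{acl19} P.~Alquier, V.~Cottet, and G.~Lecu\'e, \emph{Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions}, Ann. Statist. \textbf{47} (2019), 2117--2144.

\bibitem[BLM13]{blm13} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration inequalities}, Oxford University Press, 2013.

\bibitem[BW25]{bw25} K.~B\"atz and F.~Werner, \emph{$\L^1$ data fitting for Inverse Problems yields optimal rates of convergence in case of discretized white Gaussian noise}, arXiv preprint, November 2025.

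\bibitem[CE05]{ce05} T.~F. Chan and S.~Esedo\=glu, \emph{Aspects of total variation regularized $L^1$ function approximation}, SIAM J. Appl. Math. \textbf{65} (2005), 1817--1837.

\bibitem[CLL20]{cll20} G.~Chinot, G.~Lecu\'e, and M.~Lerasle, \emph{Robust high dimensional learning for Lipschitz and convex losses}, J. Mach. Learn. Res. \textbf{21} (2020), arXiv:1905.04281.

\bibitem[dAM20]{dm20} M.~del \'Alamo and A.~Munk, \emph{Total variation multiscale estimators for linear inverse problems}, Inf. Inference \textbf{9} (2020), 961--986.

\bibitem[ET96]{et96} D.~E. Edmunds and H.~Triebel, \emph{Function spaces, entropy numbers, differential operators}, Cambridge University Press, 1996.

\bibitem[Fer76]{fer76} X.~Fernique, \emph{\'Evaluations de processus gaussiens compos\'es}, Probability in Banach Spaces, Lecture Notes in Math., vol.~526, Springer, 1976.

\bibitem[HW14]{hw14} T.~Hohage and F.~Werner, \emph{Convergence rates for inverse problems with impulsive noise}, SIAM J. Numer. Anal. \textbf{52} (2014), 1203--1221.

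\bibitem[HW22]{hw22} T.~Hohage and F.~Werner, \emph{Error estimates for variational regularization of inverse problems with general noise models for data and operator}, Electron. Trans. Numer. Anal. \textbf{57} (2022), 127--152.

\bibitem[KWH16]{kwh16} C.~K\"onig, F.~Werner, and T.~Hohage, \emph{Convergence rates for exponentially ill-posed inverse problems with impulsive noise}, SIAM J. Numer. Anal. \textbf{54} (2016), 341--360.

\bibitem[LLZ07]{llz07} Y.~Li, Y.~Liu, and J.~Zhu, \emph{Quantile regression in reproducing kernel Hilbert spaces}, J. Amer. Statist. Assoc. \textbf{102} (2007), 255--268.

\bibitem[LRS15]{lrs15} T.~Liang, A.~Rakhlin, and K.~Sridharan, \emph{Learning with square loss: localization through offset Rademacher complexity}, Conference on Learning Theory, 2015.

\bibitem[Mau91]{mau91} B.~Maurey, \emph{Some deviation inequalities}, Geom. Funct. Anal. \textbf{1} (1991), 188--197.

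\bibitem[MPC22]{mc22} O.~H. Madrid Padilla and S.~Chatterjee, \emph{Risk bounds for quantile trend filtering}, Biometrika \textbf{109} (2022), 751--768, arXiv:2007.07472.

\bibitem[MZ03]{mz03} R.~Meir and T.~Zhang, \emph{Generalization error bounds for Bayesian mixture algorithms}, J. Mach. Learn. Res. \textbf{4} (2003), 839--860.

\bibitem[O'D14]{od14} R.~O'Donnell, \emph{Analysis of Boolean functions}, Cambridge University Press, 2014.

\bibitem[Spe85]{spe85} J.~Spencer, \emph{Six standard deviations suffice}, Trans. Amer. Math. Soc. \textbf{289} (1985), 679--706.

\bibitem[Tao06]{tao06} T.~Tao, \emph{Szemer\'edi's regularity lemma revisited}, Contrib. Discrete Math. \textbf{1} (2006), 8--28.

\bibitem[Tsy09]{tsy09} A.~B. Tsybakov, \emph{Introduction to nonparametric estimation}, Springer, 2009.

\bibitem[WSH20]{wsh20} F.~Weidling, B.~Sprung, and T.~Hohage, \emph{Optimal convergence rates for Tikhonov regularization in Besov spaces}, SIAM J. Numer. Anal. \textbf{58} (2020), 21--47.

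\end{thebibliography}

\end{document}
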